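\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\core}{\mathcal{C}}

\begin{document}
\title{An Exact Algorithm for Training a One-Node \\ ReLU Neural Network with Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least-squares training of a one-node ReLU network is NP-hard, but it takes polynomial time when the labels are noiseless. We ask how much label noise can be added while an \emph{exact} global minimizer, together with a proof of its optimality, can still be found efficiently. We present a deterministic algorithm and analyze it in two regimes. First, for arbitrary data, it always returns a global minimizer. The reason is a proximity theorem: under conditions that the algorithm verifies, the optimal active set nearly coincides with a set computed by a short iteration. Second, suppose that the $n$ samples in $\R^p$ come from a ReLU with Gaussian (or more general) inputs and noise-to-signal ratio $\tau\le\log^{-3}n$, where $n\ge Cp$ and $p\ge\log^4 n$. Then, with high probability, the running time is $n^{O(1+\tau^2p\log^2n)}$. It is polynomial up to $\tau=1/(\sqrt p\log n)$. For polynomial $n$, it is subexponential in $p$ for every polynomially small $\tau$. To our knowledge, the best earlier bound for exact training with noise was the worst-case bound $n^{O(p)}$.
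\end{abstract}

\section{Introduction}
The smallest neural network has a single node, and training it is already a non-convex problem. Given samples $(X_i,Y_i)\in\R^p\times\R$ for $i\in[n]$, write $x_i=(X_i,1)$, $\theta=(\beta,\beta_0)$ and $t_+=\max\{0,t\}$. The training problem is
\begin{align*}
\min_{\theta\in\R^{p+1}}\ L(\theta):=\sum_{i=1}^n\big((x_i^\top\theta)_+-Y_i\big)^2. \tag{One-Node-ReLU}\label{eq:P}
\end{align*}
Dey, Wang and Xie \cite{DWX} proved that \ref{eq:P} is NP-hard and gave an approximation algorithm for it. Their algorithm is exact when the labels are realizable. When the labels are realizable up to Gaussian noise, they bound its asymptotic approximation ratio.

These results suggest a question that does not seem to have been studied: \emph{does exact solvability survive noise, and how much noise?} Small residuals alone do not help. To any instance we may add a new feature, and samples with a huge common label that use only this feature. The residuals become negligible relative to the labels, and the problem is as hard as before. We show that when the inputs are random, exact solvability survives up to a noise-to-signal ratio of about $p^{-1/2}$.

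Our subject is the optimization problem. We do not aim to estimate a true parameter or to approach the optimal value up to a statistical error. The algorithm must return a global minimizer of $L$ on every input, and randomness of the data is used only to bound its running time.

Throughout, $n\ge\max\{4,p+1\}$, and $\bX$ is the matrix with rows $x_i^\top$. Subscripts that are index sets select submatrices, and $\|\cdot\|$ is the Euclidean or spectral norm. Let $I^+=\{i:Y_i>0\}$. The \emph{active set} of $\theta$ is $I(\theta)=\{i\in I^+:x_i^\top\theta>0\}$.

Section~\ref{sec:theory} states the algorithm and its guarantees and compares them with earlier work. Section~\ref{sec:conclusion} lists what remains open. All proofs are in Section~\ref{sec:proofs}.

\section{Main Theoretical Results}\label{sec:theory}
We treat the two scenarios of \cite{DWX} in turn.
\begin{enumerate}
\item Arbitrary data: we give checkable conditions under which a short, explicit list contains the active set of every global minimizer.
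\item Underlying statistical model: we show that these conditions hold with high probability, and we bound the length of the list in terms of the noise.
\end{enumerate}

\subsection{Exact Training With Arbitrary Data}
We use the convex programs of \cite{DWX}. Let $\sigma(t,y)=y^2$ for $t\le2y$ and $\sigma(t,y)=(t-y)^2$ otherwise. For $I\subseteq I^+$, let
\[
z^\sigma(I)=\min_\theta\ \sum_{i\in I}(x_i^\top\theta-Y_i)^2+\sum_{i\in I^+\setminus I}\sigma(x_i^\top\theta,Y_i)+\sum_{i\notin I^+}\big((x_i^\top\theta)_+-Y_i\big)^2 .
\]
This can be written as a convex quadratic program that is bounded below, so its minimum is attained. Its objective is at least $L(\theta)$, with equality when $I=I(\theta)$. Hence $L$ has a global minimizer. Moreover, if a list of sets contains the active set of a global minimizer, then the best program on the list solves \ref{eq:P} \cite[Proposition 2]{DWX}. Our task is to find a short list.

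We start with a least-squares fit to the large labels. Given $b>0$, which plays the role of a bound on the noise, let
\[
A=\{i:Y_i>4b\},\qquad H=\sum_{i\in A}x_ix_i^\top,\qquad \theta^0=H^{-1}\sum_{i\in A}Y_ix_i,\qquad \Pi=\bX H^{-1}\bX^\top .
\]
Let $h_i=\Pi_{ii}$ and $h=\max_ih_i$, and let $G$ be $\Pi$ with its diagonal set to zero. Thus $h_i$ measures the influence of sample $i$ on its own fitted value, and $G$ measures the influence of the samples on each other.

Suppose that the other samples give a sample $i\notin A$ the fitted value $z$. Moving $\theta$ by $yH^{-1}x_i$ changes this value to $z+h_iy$, and it costs the other samples about $h_iy^2$. This leads to the one-dimensional problem of minimizing
\begin{equation}\label{eq:psi}
\psi_i(y;z)=h_iy^2+\big((z+h_iy)_+-Y_i\big)^2 .
\end{equation}
If $Y_i>0$ and $-h_iY_i<z<0$, then $\psi_i(\cdot\,;z)$ has two local minima, one with the sample active and one with it inactive. First-order conditions cannot choose between them. Their values tie at $z=\vartheta_i$, where
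\[
\vartheta_i=\big(1-\sqrt{1+h_i}\big)(Y_i)_+\ \in\ \big[-\tfrac12h_i(Y_i)_+,\,0\big].
\]
The \emph{response} of a sample $i\notin A$ is the global minimizer of \eqref{eq:psi}, truncated below at $-7b$:
\[
\eta_i(z)=\begin{cases}0&\text{if }z\le\vartheta_i,\\[2pt]
\max\Big\{-\dfrac z{h_i},\ \dfrac{Y_i-z}{1+h_i},\ -7b\Big\}&\text{if }z>\vartheta_i.\end{cases}
\]
For $i\in A$ let $\eta_i\equiv0$. With $\eta$ acting coordinatewise and $q=\lceil\log_2n\rceil$, we run the iteration
\begin{equation}\label{eq:iter}
\zeta^0=\bX\theta^0,\qquad \zeta^{k+1}=\zeta^0+G\,\eta(\zeta^k)\quad(0\le k<q).
\end{equation}

\begin{definition}[Certificate]\label{def:cert}
For an integer $s\ge1$ and reals $b,w>0$, put
\[
\rho=\frac nw,\qquad \kappa=sq,\qquad \mu=\frac1s\max_{|S|,|T|\le s}\|G_{S,T}\|,\qquad P=\{i:|\zeta^0_i|\le w\}.
\]
The triple $(s,b,w)$ is a \emph{certificate} if $H$ is invertible and the following conditions hold.
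\begin{enumerate}
\item[(C1)] $|(\zeta_i^0)_+-Y_i|\le b$ and $h_i\ge h/2$ for all $i$, and $h\le1/8$.
\item[(C2)] $5b\le w$, $\ \|\Pi\|\le w/b$, $\ \|\Pi_{P,P}\|\le1/4$, and $|\{i:|\zeta^0_i|\le u\}|\le\rho u$ for all $u\ge b$.
\item[(C3)] $\mu\rho b\le c_0:=10^{-3}$ and $\kappa\le\rho bh$.
\item[(C4)] $|\{i\notin A:|\zeta_i^k-\vartheta_i|\le u\}|\le\rho u+\kappa$ for all $u\ge0$ and $0\le k\le q$.
\end{enumerate}
\end{definition}

The main condition is $\mu\rho b\le c_0$. An error of size $u$ in the fitted values moves about $\rho u$ samples across their thresholds. Each of them changes its response by $O(b)$, so the error in the next round is about $\mu\rho b\cdot u$.

\begin{theorem}[Proximity]\label{thm:prox}
Let $(s,b,w)$ be a certificate, and define
\[
\hat I=A\cup\{i\in I^+\setminus A:\zeta_i^q>\vartheta_i\},\qquad
\core=\{i\in I^+\setminus A:|\zeta_i^q-\vartheta_i|\le3\kappa/\rho\}.
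\]
Then $|\core|\le4\kappa$, and every global minimizer $\theta$ of \ref{eq:P} satisfies
\[
\big|(I(\theta)\,\triangle\,\hat I)\setminus\core\big|\le2s .
\]
\end{theorem}

The proof is in Section~\ref{sec:prox}. The theorem leads to Algorithm~\ref{algo}, which has no parameters to tune.

\begin{algorithm}[h]
\caption{Exact Training}\label{algo}
\begin{algorithmic}[1]
\State \emph{Input}: samples $(X_i,Y_i)$, $i\in[n]$.
\State \emph{Output}: a global minimizer of \ref{eq:P}.
\State Let $\Gamma$ be the set of integer powers of $2$ in $[Y_{\max}/n^2,\,Y_{\max}]$, where $Y_{\max}=\max_i|Y_i|$.
\For{$s=1,\dots,p$}
\For{$(b,w)\in\Gamma\times\Gamma$}
\If{$(s,b,w)$ is a certificate}
\State Compute $z^\sigma(I)$ for every $I\subseteq I^+$ with $|(I\triangle\hat I)\setminus\core|\le2s$.
\State \Return a minimizer of the program with the smallest value.
\EndIf
\EndFor
\EndFor
\State \Return the result of enumerating all $n^{O(p)}$ possible active sets, as in \cite{ABMM}.
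\end{algorithmic}
\end{algorithm}

We measure running time by arithmetic operations and, as in \cite{DWX}, by the number of convex programs solved. Testing one triple takes $n^{O(s)}$ operations. Indeed, the bound on $\mu$ involves $n^{O(s)}$ submatrices. Condition (C4) says that, for each integer $j>\kappa$, fewer than $j$ of the distances are below $(j-\kappa)/\rho$, and the count in (C2) is checked similarly. The list of active sets has at most $2^{4\kappa}(n+1)^{2s}\le(2n)^{6s}$ members. For rational data, comparisons with $\vartheta_i$ can be made by squaring, and each convex program can be solved exactly in polynomial time \cite{KTK}.

\begin{corollary}[Exactness]\label{cor:exact}
Algorithm~\ref{algo} returns a global minimizer on every input. It runs in time $n^{O(s)}$ if there is a certificate $(s,b,w)$ with $b,w\in\Gamma$, and in time $n^{O(p)}$ in any case.
\end{corollary}

\paragraph{Comparison with related results in the literature.}
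Arora, Basu, Mianjy and Mukherjee \cite{ABMM} solve \ref{eq:P} in time $n^{O(p)}$. Under the exponential time hypothesis, an exponent linear in $p$ is necessary in the worst case \cite{FHN}; see \cite{Exact27} for recent fine-grained lower bounds. Even approximation within an almost polynomial factor is NP-hard \cite{GKMR}. So a faster exact algorithm must use some property of the data.

Several ideas in Algorithm~\ref{algo} come from elsewhere. Selecting samples by the size of their labels is from \cite{DWX}, as is a heuristic that alternates between fitting and updating the active set. Iteration \eqref{eq:iter} differs from that heuristic by discounting the influence of each sample on itself. This correction is the idea behind the TAP equations \cite{TAP}, approximate message passing \cite{DMM}, and Hartigan's method for $k$-means \cite{TV}. Fixing most variables and enumerating a small core is a classical approach to random knapsack problems \cite{BV}; see \cite{DDM} for random integer programs with a fixed number of constraints. Bounding large submatrices by enumerating small ones is used in \cite{KZ,DKWB} to certify restricted isometries.

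\subsection{Exact Training With an Underlying Statistical Model}

\begin{assumption}[Statistical Model]\label{ass}
The inputs $X_i$ are i.i.d., centered, and have a positive definite covariance $\Sigma$. The labels are
\[
Y_i=(x_i^\top\theta^*)_++\epsilon_i,\qquad \theta^*=(\beta^*,\beta_0^*),\qquad \Delta^2:=(\beta^*)^\top\Sigma\beta^*>0 .
\]
The $\epsilon_i$ are i.i.d., independent of the inputs, and satisfy $\mathbb P(|\epsilon_i|>r\gamma)\le2e^{-r^2/2}$ for all $r>0$. Let $Z=\Sigma^{-1/2}X_1$ and $\nu=\Sigma^{1/2}\beta^*/\Delta$. For some constant $K\ge1$:
\begin{enumerate}
\item $Z$ satisfies the log-Sobolev inequality $\operatorname{Ent}f^2(Z)\le K\,\E\|\nabla f(Z)\|^2$ for all smooth $f$.
\item Given the component of $Z$ orthogonal to $\nu$, the variable $\nu^\top Z$ has a density bounded by $K$.
\item $|\beta_0^*|\le K\Delta$ and $\E\big[x_1x_1^\top\mathbf 1\{x_1^\top\theta^*\ge\Delta/K\}\big]\succeq K^{-1}\E[x_1x_1^\top]$.
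\end{enumerate}
The \emph{noise-to-signal ratio} is $\tau=\gamma/\Delta$.
\end{assumption}

For example, $X_i\sim N(0,\Sigma)$, $\epsilon_i\sim N(0,\gamma^2)$ and $|\beta_0^*|\le\Delta$ satisfy the assumption with an absolute constant $K$, whatever the condition number of $\Sigma$. The third item is a quantitative form of the identifiability condition in \cite{DWX}.

\begin{theorem}[Running Time]\label{thm:time}
For every $K$ there is a constant $C$ with the following property. Suppose that Assumption~\ref{ass} holds with $n\ge Cp$, $p\ge\log^4n$ and $\tau\le\log^{-3}n$. Then, with probability at least $1-1/n$, there is a certificate $(s,b,w)$ with $b,w\in\Gamma$ and $s\le1+C\tau^2p\log^2n$. On this event Algorithm~\ref{algo} finds a global minimizer of \ref{eq:P} in time
\[
n^{O(1+\tau^2p\log^2n)} .
\]
\end{theorem}

The proof is in Section~\ref{sec:time}. For $\tau>\log^{-3}n$, the worst-case exponent $p$ is already at most $\tau^2p\log^6n$. Thus the restriction on $\tau$ affects only the power of the logarithm.

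\begin{corollary}[Polynomial and Subexponential Time]
In the setting of Theorem~\ref{thm:time}, the following hold with probability at least $1-1/n$.
\begin{enumerate}
\item If $\tau=O\big(1/(\sqrt p\log n)\big)$, then Algorithm~\ref{algo} runs in polynomial time.
\item If $n=p^{O(1)}$ and $\tau=p^{-a}$ for a fixed $0<a\le1/2$, then it runs in time $\exp\big(O(p^{1-2a}\log^3p)\big)$.
\end{enumerate}
\end{corollary}

A rough count, which no proof below uses, shows why this is more than a perturbation of the realizable case. About $\tau n$ samples have $|x_i^\top\theta^*|\le\gamma$, and their labels do not reveal whether they are active. Also, $h_i$ is of order $p/n$, so one expects about $\tau p$ samples to fall in the interval $(-h_iY_i,0)$, where both states are locally optimal. At $\tau\approx p^{-1/2}$ this leaves about $2^{\sqrt p}$ combinations that first-order conditions do not exclude. The thresholds $\vartheta_i$ settle all but $O(\log n)$ of these choices.

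\paragraph{Comparison with related results in the literature.}
For $\tau=0$, exact training takes polynomial time \cite{DWX,GKMR}, and gradient descent converges linearly on Gaussian inputs \cite{Sol}. With Gaussian noise and fixed $p$, the algorithm of \cite{DWX} has asymptotic ratio at most $\frac32+\frac{2+2\Delta^2}{\sqrt{2\pi}\gamma}$. Learning algorithms such as \cite{KKKS,DGKKS,GV} tolerate much more noise than we do. They control the population risk up to an additive or multiplicative error, and they do not identify the empirical minimizer.

For smooth losses, the empirical landscape inherits the critical point structure of the population landscape, so local methods can reach the empirical minimizer \cite{MBM}. This transfer can fail for nonsmooth losses \cite{WDJ}. For the noisy ReLU, Jin, Liu, Ge and Jordan \cite{JLGJ} avoid the difficulty by seeking an approximate minimizer of the population risk. We know of no earlier algorithm, with or without a proof of optimality, that is shown to find the exact minimizer in polynomial time at the noise levels above.

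\section{Conclusions}\label{sec:conclusion}
In the statistical model, exact training of a one-node ReLU network remains polynomial until the noise-to-signal ratio reaches $1/(\sqrt p\log n)$. Beyond that point, the exponent of our algorithm grows like $\tau^2p$, up to logarithms. This interpolates between the realizable case and the worst-case bound $n^{O(p)}$. The contribution is theoretical: we have not optimized constants or run experiments.

We prove no lower bound, and the main open question is whether $p^{-1/2}$ is the true threshold. Heuristically, about $\tau^2p$ samples are so close to their thresholds that their mutual interactions decide their states. Choosing those states resembles finding the ground state of a spin glass. It would also be interesting to remove the logarithmic factors, and to find certificates for networks with several nodes.

\section{Proofs of Results Presented in Section~\ref{sec:theory}}\label{sec:proofs}

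\subsection{Two Preliminary Estimates}
For $v\in\R^n$, define the norm
\[
N(v)=\max_{|S|\le s}\|v_S\|/\sqrt s .
\]
At most $s$ entries of $v$ exceed $N(v)$ in absolute value, and $\|v_S\|_1\le(|S|+s)N(v)$ for every set $S$. We will often use the following consequence of (C1) and (C3):
\begin{equation}\label{eq:sizes}
2s\le\kappa\le\rho bh\le\rho b/8 .
\end{equation}

\begin{lemma}\label{lem:sparse}
For all $v\in\R^n$ and all $S,T\subseteq[n]$,
\[
N(Gv)\le\mu\big(\|v\|_1+sN(v)\big),\qquad \|G_{S,T}\|\le\mu\sqrt{(|S|+s)(|T|+s)} .
\]
\end{lemma}
\begin{proof}
We use the block decomposition of \cite{CRT}. Sort the entries of $v$ by decreasing absolute value, and write $v=v^{(1)}+v^{(2)}+\cdots$ in consecutive blocks of $s$ entries. Then $\|v^{(1)}\|=\sqrt sN(v)$ and $\|v^{(j+1)}\|\le\|v^{(j)}\|_1/\sqrt s$. Summing the bounds $N(Gv^{(j)})\le\mu\sqrt s\|v^{(j)}\|$ gives the first claim. For the second, split $G_{S,T}$ into $\lceil|S|/s\rceil\cdot\lceil|T|/s\rceil$ blocks of norm at most $\mu s$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks.
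\end{proof}

The next lemma says that one round of \eqref{eq:iter} contracts errors, even if some samples do not follow their response. It is used in the proofs of both theorems.

\begin{lemma}\label{lem:stable}
Assume (C1), (C3), and the inequalities of (C4) for one index $k<q$. Let $z,c\in\R^n$, $e\ge0$ and $J\subseteq[n]$, with $N(c)\le7b$. Suppose that $c_i=\eta_i(z_i)$ for all $i$ outside $J\cup\{i\notin A:|z_i-\vartheta_i|\le e\}$. Then
\[
N(\zeta^0+Gc-\zeta^{k+1})\le\frac18\Big(N(z-\zeta^k)+e+\frac{\kappa+|J|}\rho\Big).
\]
\end{lemma}
\begin{proof}
For $i\notin A$ we have $-b\le Y_i\le4b$ by (C1). Hence $|\eta_i|\le7b$ and $|\vartheta_i|\le2hb$. The function $\eta_i$ is $(2/h)$-Lipschitz on $(\vartheta_i,\infty)$, is $1$-Lipschitz on $[\vartheta_i+hb,\infty)$, and is constant on $[\vartheta_i+13b,\infty)$.

Let $u=N(z-\zeta^k)$ and $v=c-\eta(\zeta^k)$, so that $N(v)\le14b$. We must bound $N(Gv)$. Put
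\[
W=J\ \cup\ \{i:|z_i-\zeta_i^k|>u\}\ \cup\ \{i\notin A:|\zeta_i^k-\vartheta_i|\le u+e\}.
\]
By (C4), $|W|\le|J|+s+\rho(u+e)+\kappa$. Therefore
\[
\|v_W\|_1\le14b\big(|J|+2s+\rho u+\rho e+\kappa\big).
\]
For $i\notin W$ we have $v_i=\eta_i(z_i)-\eta_i(\zeta_i^k)$, which is zero if $i\in A$. If $i\notin A$, then $z_i$ and $\zeta_i^k$ lie on the same side of $\vartheta_i$, at distance at most $u$. Consequently:
\begin{itemize}
\item $|v_i|\le\min\{2u/h,14b\}$ in all cases;
\item $|v_i|\le\min\{u,14b\}$ if $|\zeta_i^k-\vartheta_i|>hb+u$;
\item $v_i=0$ if $|\zeta_i^k-\vartheta_i|>13b+u$.
\end{itemize}
Two more applications of (C4) give
\begin{align*}
\sum_{i\notin W}|v_i|&\le(\rho hb+\rho u+\kappa)\min\{2u/h,14b\}+(13\rho b+\rho u+\kappa)\min\{u,14b\}\\
&\le43\rho bu+28b\kappa .
\end{align*}
By Lemma~\ref{lem:sparse} and $2s\le\kappa$, we obtain $N(Gv)\le64\mu b(\rho u+\rho e+\kappa+|J|)$. The claim follows since $64\mu\rho b\le1/8$.
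\end{proof}

\subsection{Proof of Theorem~\ref{thm:prox}}\label{sec:prox}
Fix a certificate and a global minimizer $\theta$. Let $t=\bX\theta$ and $\delta=t-\zeta^0$. We show that $\theta$ gives an approximate fixed point of \eqref{eq:iter}, first with a crude error and then with a fine one.

By the sum rule for generalized gradients \cite[Section 2.3]{Clarke}, there are $\alpha_i\in[0,1]$, equal to $1$ if $t_i>0$ and to $0$ if $t_i<0$, such that
\begin{equation}\label{eq:foc}
\sum_{i=1}^n\alpha_i(Y_i-t_i)x_i=0 .
\end{equation}
Define $c_i=(\alpha_i-\mathbf 1\{i\in A\})(Y_i-t_i)$ and $\zeta=\zeta^0+Gc$. Equation \eqref{eq:foc} reads $H(\theta-\theta^0)=\bX^\top c$. Thus
\begin{equation}\label{eq:cavity}
\delta=\Pi c,\qquad t_i=\zeta_i+h_ic_i .
\end{equation}
The vector $c$ is supported on
\[
S=\{i\notin A:t_i\ge0\}\cup\{i\in A:t_i\le0\}.
\]
By (C1), $\zeta_i^0\le5b$ for $i\notin A$, and $\zeta_i^0>3b$ for $i\in A$. It follows, using (C1) again, that
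\begin{equation}\label{eq:onS}
|c_i|\le|\delta_i|+b\quad\text{and}\quad|\zeta_i^0|\le\max\{|\delta_i|,5b\}\qquad\text{for all }i\in S .
\end{equation}

\begin{lemma}\label{lem:coarse}
We have $|S|\le7\rho b$, $\ N(\zeta-\zeta^0)\le b$ and $N(c)\le4b$.
\end{lemma}
\begin{proof}
For $U\subseteq[n]$, the norm $\|\Pi_{U,U}\|$ is the least $\lambda\ge0$ with $\sum_{i\in U}x_ix_i^\top\preceq\lambda H$. It is therefore monotone and subadditive in $U$. By (C1)--(C3) and Lemma~\ref{lem:sparse},
\begin{equation}\label{eq:half}
\|\Pi_{U,U}\|\le\tfrac14+h+\mu(8\rho b+s)\le\tfrac12\qquad\text{whenever }|U\setminus P|\le8\rho b .
\end{equation}
Since $L(\theta)\le L(\theta^0)\le nb^2$, we have $\|t_+-\zeta^0_+\|^2\le4nb^2$. Each $i\in(A\cap S)\setminus P$ contributes at least $w^2$ to this squared norm. So there are at most $4nb^2/w^2\le8\rho b$ such indices, and \eqref{eq:half} applies to $U=A\cap S$. For $i\in A\setminus S$ we have $\delta_i=(t_i)_+-(\zeta^0_i)_+$. As $\|\delta_A\|^2=(\theta-\theta^0)^\top H(\theta-\theta^0)$, we get
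\[
\|\delta_A\|^2\le4nb^2+\tfrac12\|\delta_A\|^2,\qquad\text{and hence}\qquad\|\delta\|^2\le\|\Pi\|\,\|\delta_A\|^2\le8nbw .
\]
By \eqref{eq:onS}, every $i\in S\setminus P$ has $|\delta_i|>w$. Thus $|S\setminus P|\le8\rho b$, and \eqref{eq:half} applies to $U=S$.

Let $m=|S|$. From \eqref{eq:cavity} and \eqref{eq:onS} we obtain $\|c\|\le\frac12\|c\|+b\sqrt m$, so $\|c\|\le2b\sqrt m$. Lemma~\ref{lem:sparse} gives
\[
u:=N(Gc)\le\mu\big(2bm+2b\sqrt{sm}\big)\le3\mu b(m+s).
\]
All but $s$ indices $i\in S$ have $|(Gc)_i|\le u$. For these, $|\delta_i|\le u+h(|\delta_i|+b)$, and so $|\zeta_i^0|\le2u+5b$ by \eqref{eq:onS}. By (C2),
\[
m\le s+\rho(2u+5b)\le s+6c_0(m+s)+5\rho b .
\]
With \eqref{eq:sizes}, this yields $m\le7\rho b$, and then $u\le24c_0b\le b$. Finally, \eqref{eq:onS} gives $|c_i|\le|(Gc)_i|+h|c_i|+b$ for all $i$. Hence $N(c)\le2(u+b)\le4b$.
\end{proof}

Call $i$ \emph{regular} if $|\zeta_i-\zeta_i^0|\le b$. By Lemma~\ref{lem:coarse}, at most $s$ indices are not regular.

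\begin{lemma}\label{lem:first}
Let $i$ be regular. If $i\in A$, then $c_i=0$ and $t_i>2b$. If $i\notin A$, then $c_i=\eta_i(\zeta_i)$, except possibly when $Y_i>0$ and $-h_iY_i\le\zeta_i\le0$.
\end{lemma}
\begin{proof}
Let $i\in A$. Then $\zeta_i\ge Y_i-2b>Y_i/2$. If $t_i\le0$, then $c_i\ge t_i-Y_i$, so $(1-h_i)t_i\ge\zeta_i-h_iY_i>0$, a contradiction. Hence $c_i=0$ and $t_i=\zeta_i>2b$.

Let $i\notin A$. Then $\zeta_i\le6b$ and $Y_i\ge-b$, so the truncation at $-7b$ plays no role in $\eta_i(\zeta_i)$. By \eqref{eq:cavity}, there are three cases:
\begin{equation}\label{eq:cases}
\begin{array}{lll}
t_i<0:&c_i=0,&\zeta_i<0;\\
t_i=0:&c_i=-\zeta_i/h_i,&\zeta_i=-\alpha_ih_iY_i;\\
t_i>0:&c_i=(Y_i-\zeta_i)/(1+h_i),\quad&\zeta_i>-h_iY_i .
\end{array}
\end{equation}
Note that $-z/h_i\ge(Y_i-z)/(1+h_i)$ if and only if $z\le-h_iY_i$. If $Y_i\le0$, then $\vartheta_i=0$, and each case agrees with $\eta_i$. Suppose that $Y_i>0$ and $\zeta_i\notin[-h_iY_i,0]$. Then the second case is impossible, the first gives $\zeta_i<\vartheta_i$, and the third gives $\zeta_i>\vartheta_i$. Again $c_i=\eta_i(\zeta_i)$.
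\end{proof}

Call $e\ge0$ a \emph{tolerance} if $c_i=\eta_i(\zeta_i)$ for every regular $i\notin A$ with $|\zeta_i-\vartheta_i|>e$. Given a tolerance $e$, apply Lemma~\ref{lem:stable} with $z=\zeta$, taking for $J$ the indices that are not regular. This gives
\[
N(\zeta-\zeta^{k+1})\le\tfrac14\big(N(\zeta-\zeta^k)+e+\kappa/\rho\big)\qquad(0\le k<q).
\]
We have $N(\zeta-\zeta^0)\le b$ and $4^{-q}b\le w/n^2\le\kappa/(3\rho)$. Therefore
\begin{equation}\label{eq:tol}
N(\zeta-\zeta^q)\le e+\kappa/\rho\qquad\text{for every tolerance }e .
\end{equation}

By Lemma~\ref{lem:first}, $4hb$ is a tolerance, so $N(\zeta-\zeta^q)\le5hb$. We use this to count the samples near the kink of the ReLU. Let $B_0=\{j:|t_j|\le hb\}$. All but $2s$ indices $j\in B_0$ are regular and satisfy $|\zeta_j-\zeta_j^q|\le5hb$. Such an index is not in $A$, by Lemma~\ref{lem:first}. It has $|c_j|\le|Y_j|+|t_j|\le5b$, hence $|\zeta_j|\le6hb$, and hence $|\zeta_j^q-\vartheta_j|\le13hb$. By (C4) and \eqref{eq:sizes},
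\begin{equation}\label{eq:B0}
|B_0|\le13\rho hb+\kappa+2s\le15\rho hb .
\end{equation}

The key step is to improve the tolerance. We switch the state of one sample along a direction that leaves the other samples of $B_0$ fixed, and then appeal to global optimality.

\begin{lemma}\label{lem:fine}
The number $\kappa/\rho$ is a tolerance.
\end{lemma}
\begin{proof}
Let $i\notin A$ be regular, with $c_i\ne\eta_i(\zeta_i)$. By Lemma~\ref{lem:first} and \eqref{eq:cases},
\[
0<Y_i\le4b,\qquad-h_iY_i\le\zeta_i\le0,\qquad0\le c_i\le Y_i .
\]
Put $\chi=\mu^2s\rho b$. By (C3) and \eqref{eq:sizes}, $\chi\le c_0^2s/(\rho b)\le c_0^2h$.

\emph{The direction.} Let $B=B_0\setminus\{i\}$, so that $|B|+s\le16\rho hb$ by \eqref{eq:B0}. Lemma~\ref{lem:sparse} gives $\|G_{B,B}\|\le16c_0h$, and thus $\Pi_{B,B}\succeq(h/4)\,\mathrm{Id}$. It also gives $\|G_{B,j}\|^2\le32\chi h$ for every $j$. Define
\[
a=\Pi_{B,B}^{-1}G_{B,i},\qquad v=H^{-1}\Big(x_i-\sum_{j\in B}a_jx_j\Big).
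\]
Then $\|a\|^2\le512\chi/h$, and $x_j^\top v=0$ for all $j\in B$. Moreover,
\[
h':=x_i^\top v=v^\top Hv=h_i-G_{i,B}\,a\ \in\ [h_i-128\chi,\ h_i].
\]
In particular $h'>0$. For $j\notin B\cup\{i\}$ we have $x_j^\top v=G_{ji}-G_{j,B}\,a$, so
\begin{equation}\label{eq:nocross}
|x_j^\top v|\le\mu s+128\chi\le h/100 .
\end{equation}
Since $|S|+s\le8\rho b$, Lemma~\ref{lem:sparse} also gives
\begin{equation}\label{eq:curv}
\sum_{j\in S\setminus\{i\}}(x_j^\top v)^2\le2\mu^2(8\rho b)(2s)+2\mu^2(8\rho b)(16\rho hb)\|a\|^2\le33\chi .
\end{equation}

\emph{The loss along this direction.} For $|\lambda|\le Y_i$, let $F(\lambda)$ be the total loss of the samples $j\ne i$ at $\theta+\lambda v$. The fitted values of the samples in $B$ do not change. The others have $|t_j|>hb$ and keep their signs, by \eqref{eq:nocross}. So $F$ is a quadratic polynomial on this interval. By \eqref{eq:foc}, $F'(0)=2c_ih'$. Every $j$ with $t_j>0$ lies in $A\cup S$, so \eqref{eq:curv} gives
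\[
F(\lambda)-F(0)\le2\lambda c_ih'+\lambda^2(h'+33\chi).
\]
The loss of sample $i$ is $\ell(t_i+\lambda h')$, where $\ell(r)=(r_+-Y_i)^2$. The slope of $\ell$ drops at $0$, while $F$ is differentiable and $\lambda=0$ minimizes the sum. Therefore $t_i\ne0$.

We now replace $h'$ by $h_i$. The function $\ell$ is $8b$-Lipschitz on $(-\infty,2Y_i]$, and this interval contains both $t_i+\lambda h'$ and $t_i+\lambda h_i$. Using $c_i\le4b$ and $|\lambda|\le4b$, we obtain
\begin{align}
0\le L(\theta+\lambda v)-L(\theta)&\le2\lambda c_ih_i+\lambda^2h_i+\ell(t_i+\lambda h_i)-\ell(t_i)+2200\,\chi b|\lambda|\notag\\
&=\psi_i(c_i+\lambda;\zeta_i)-\psi_i(c_i;\zeta_i)+2200\,\chi b|\lambda| .\label{eq:move}
\end{align}

\emph{Switching the state.} Let $y=(Y_i-\zeta_i)/(1+h_i)\in(0,Y_i]$. Since $t_i\ne0$, one of the numbers $c_i$ and $\eta_i(\zeta_i)$ is $0$, and the other is $y$. From $(Y_i-\vartheta_i)^2=(1+h_i)Y_i^2$ we get
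\[
\psi_i(0;\zeta_i)-\psi_i(y;\zeta_i)=Y_i^2-\frac{(Y_i-\zeta_i)^2}{1+h_i}=(\zeta_i-\vartheta_i)\,\frac{2Y_i-\vartheta_i-\zeta_i}{1+h_i}.
\]
The last fraction is at least $Y_i$. Hence $\psi_i(c_i;\zeta_i)-\psi_i(\eta_i(\zeta_i);\zeta_i)\ge Y_i|\zeta_i-\vartheta_i|$. Take $\lambda=\eta_i(\zeta_i)-c_i$ in \eqref{eq:move}. Since $|\lambda|\le Y_i$, we conclude that
\[
|\zeta_i-\vartheta_i|\le2200\,\chi b\le2200\,c_0^2\,s/\rho\le\kappa/\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prox}]
The bound $|\core|\le4\kappa$ follows from (C4). By Lemma~\ref{lem:fine} and \eqref{eq:tol}, $N(\zeta-\zeta^q)\le2\kappa/\rho$. So all but $2s$ indices are regular and satisfy $|\zeta_i-\zeta_i^q|\le2\kappa/\rho$. Let $i\in I^+\setminus\core$ be such an index.

If $i\in A$, then $t_i>0$ by Lemma~\ref{lem:first}, and $i\in\hat I$. If $i\notin A$, then $\zeta_i$ lies on the same side of $\vartheta_i$ as $\zeta_i^q$, at distance more than $\kappa/\rho$ from $\vartheta_i$. Thus $c_i=\eta_i(\zeta_i)$. When $\zeta_i<\vartheta_i$, this gives $t_i=\zeta_i<0$. When $\zeta_i>\vartheta_i$, it gives $t_i=(\zeta_i+h_iY_i)/(1+h_i)>0$. In all cases, $i\in I(\theta)$ if and only if $i\in\hat I$.
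\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}\label{sec:time}
An invertible linear change of the inputs leaves $\zeta^0$ and $\Pi$ unchanged, so we may assume $\Sigma=\mathrm{Id}$. Dividing the labels, $b$ and $w$ by $\Delta$, we may also assume $\Delta=1$, so that $\gamma=\tau$ and $\nu=\beta^*$. The powers of $2$ become a fixed geometric progression of ratio $2$. Write $t_i^*=x_i^\top\theta^*$.

Below, $c'$ and $C'$ denote positive constants that depend only on $K$ and may change from line to line. We choose, in this order, small constants $w_1$ and $c_1$, a large constant $C_1$, and the constant $C$ of the theorem. Since $n\ge Cp$, we may assume that $n$ is large. Let
\[
s=\max\big\{1,\lceil C_1\tau^2p\log^2n\rceil\big\},\qquad b_1=c_1\sqrt{\frac s{p\log n}},
\]
and take $w\in(w_1/2,w_1]$ and $b\in(b_1/2,b_1]$ from the progression. These parameters are not random. The hypotheses give
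\begin{equation}\label{eq:param}
s\le\frac{(C_1+1)p}{\log^4n},\qquad b=o(1),\qquad b\ge\frac{c_1\sqrt{C_1}}2\,\tau\sqrt{\log n},\qquad nb\ge\frac{c_1}2\sqrt{\frac n{\log n}} .
\end{equation}
In this proof, ``with high probability'' means with failure probability $O(n^{-2})$.

We use two standard tools. The log-Sobolev inequality implies Gaussian concentration of Lipschitz functions, and it is preserved by products and by $1$-Lipschitz maps \cite{Ledoux}. In particular, $x_i$ is sub-Gaussian with constant $C'$.
\begin{enumerate}
\item[(F1)] Fix a measurable set $\mathcal X$ and $\varepsilon>0$. Once $m/p$ is large enough in terms of $K$ and $\varepsilon$, the average of $m$ independent copies of $x_1x_1^\top\mathbf 1\{x_1\in\mathcal X\}$ is within $\varepsilon$ of its mean in spectral norm, with failure probability $e^{-\Omega(m)}$ \cite[Remark 5.40]{Versh}.
\item[(F2)] For a fixed unit vector $a$, the vector $g=\sum_ia_iX_i$ is centered and isotropic, and it satisfies the same log-Sobolev inequality. By the Hanson--Wright inequality of \cite{Adam}, for a fixed matrix $M$ and $r>0$,
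\[
\mathbb P\Big(|g^\top Mg-\operatorname{tr}M|>C'\|M\|\big(\sqrt{pr}+r\big)\Big)\le2e^{-r}.
\]
\end{enumerate}

\begin{lemma}\label{lem:C123}
With high probability, $b,w\in\Gamma$, conditions (C1)--(C3) hold, and
\begin{equation}\label{eq:basic}
c'n\,\mathrm{Id}\preceq H\preceq\bX^\top\bX\preceq C'n\,\mathrm{Id},\qquad\|\theta^0-\theta^*\|\le C'\tau .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Conditioning of $H$.} With high probability, $\max_i|\epsilon_i|\le3\tau\sqrt{\log n}\le b/2$ and $\|\epsilon\|\le C'\tau\sqrt n$. On this event, $A$ contains every $i$ with $t_i^*\ge1/K$, and $Y_i=t_i^*+\epsilon_i$ for all $i\in A$. With high probability we also have $1/(2K)\le Y_{\max}\le n$, and then $b,w\in\Gamma$.

For $U\subseteq[n]$ let $H^{(U)}=\sum_{j\in A\setminus U}x_jx_j^\top$. This matrix depends only on the samples outside $U$. There are $e^{o(n)}$ sets of size at most $2s$. So (F1) and the third item of Assumption~\ref{ass} show that, with high probability, $\bX^\top\bX\preceq C'n\,\mathrm{Id}$ and
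\begin{equation}\label{eq:HU}
c'n\,\mathrm{Id}\preceq H^{(U)}\preceq C'n\,\mathrm{Id}\qquad\text{for all }|U|\le2s .
\end{equation}

\emph{The initial fit.} Let $\theta^{(i)}$ be the least-squares fit on $A\setminus\{i\}$. Both $\theta^0$ and $\theta^{(i)}$ are within $\|\epsilon\|/\sqrt{c'n}\le C'\tau$ of $\theta^*$. Since $\theta^{(i)}$ is independent of $x_i$, with high probability $|x_i^\top\theta^{(i)}-t_i^*|\le C'\tau\sqrt{\log n}$ for all $i$. For $i\notin A$ we have $\zeta_i^0=x_i^\top\theta^{(i)}$. For $i\in A$, the leave-one-out identity for least squares gives $\zeta_i^0=(1-h_i)x_i^\top\theta^{(i)}+h_iY_i$, with $h_i\in[0,1]$. For large $C_1$ it follows that
\[
|\zeta_i^0-t_i^*|\le C'\tau\sqrt{\log n}\le b/2\qquad\text{for all }i .
\]
This proves the first part of (C1).

\emph{Condition (C2).} Since $b=o(1)$ and $\|\Pi\|\le C'$, the first two inequalities hold. The variable $t_i^*$ has density at most $K$. By Cauchy--Schwarz, $\|\E[x_1x_1^\top\mathbf 1\{|t_1^*|\le2w\}]\|\le C'\sqrt w$. As $P\subseteq\{i:|t_i^*|\le2w\}$, (F1) gives $\|\Pi_{P,P}\|\le C'\sqrt w\le1/4$ with high probability.

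Next apply Chernoff's bound for $u=b,2b,4b,\dots$, up to the first value above $w$. By \eqref{eq:param}, with high probability $|\{i:|t_i^*|\le2u\}|\le16Knu$ for all $u\in[b,w]$. This gives the last part of (C2) if $w_1\le1/(16K)$. For $u>w$ that part is trivial.

\emph{The matrix $\Pi$.} Fix $U$ with $|U|\le2s$. Condition on the samples outside $U$, and suppose that $H^{(U)}$ satisfies \eqref{eq:HU}. Let $M=(H^{(U)})^{-1}$ and $Q=(x_i^\top Mx_j)_{i,j\in U}$. Let $m_U$ be the trace of the upper left $p\times p$ block of $M$, so that $c'p/n\le m_U\le C'p/n$.

For a unit vector $a\in\R^U$ we have $\sum_ia_ix_i=(g,\sum_ia_i)$, with $g$ as in (F2) and $|\sum_ia_i|\le\sqrt{2s}$. Apply (F2) to the part of $a^\top Qa$ that is quadratic in $g$, and the sub-Gaussian tail bound to the linear part. With probability at least $1-4e^{-r}$,
\[
|a^\top Qa-m_U|\le C'\big(\sqrt{pr}+r+\sqrt{sr}+s\big)/n .
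\]
Take $r=10s\log n$. A union bound over a $\frac14$-net of size at most $9^{2s}$, and over the at most $(n+1)^{2s}$ sets $U$, shows that with high probability
\[
\|Q-m_U\mathrm{Id}\|\le\omega:=C'\sqrt{ps\log n}\,/\,n\qquad\text{for all }|U|\le2s .
\]
By \eqref{eq:param}, $\omega=o(p/n)$. For large $C$, both $\|Q\|$ and $m_U$ are at most $1/10$.

Let $D$ be the diagonal $0/1$ matrix that marks $A\cap U$. The Woodbury identity gives $\Pi_{U,U}=(\mathrm{Id}+QD)^{-1}Q$. Therefore
\[
\Pi_{U,U}-m_U(\mathrm{Id}+m_UD)^{-1}=(\mathrm{Id}+QD)^{-1}(Q-m_U\mathrm{Id})(\mathrm{Id}+m_UD)^{-1}.
\]
So $\Pi_{U,U}$ is within $2\omega$ of a diagonal matrix with entries in $[m_U/1.1,\,m_U]$. Taking $U$ to be any pair shows that $h_i\ge h/2$ for all $i$ and that $c'p/n\le h\le1/8$. This completes (C1). It also follows that $\|G_{U,U}\|\le4\omega$, so $\mu\le4\omega/s$. Hence
\[
\mu\rho b\le C'c_1/w\le c_0,\qquad\rho bh\ge c'c_1\sqrt{ps/\log n}\ge\kappa .
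\]
The first bound holds for small $c_1$, and the second holds for large $n$ by \eqref{eq:param}. This proves (C3).
\end{proof}

It remains to prove (C4). The difficulty is that the iterates depend on all the samples. We handle it by deleting the samples that are close to their thresholds and running the iteration again. This is a many-sample form of the leave-one-out method \cite{EBBLY}.

\begin{lemma}\label{lem:C4}
With high probability, (C4) holds.
\end{lemma}
\begin{proof}
For $J\subseteq[n]$ such that $H^{(J)}$ is invertible, run \eqref{eq:iter} with the same $b$ on the samples outside $J$. Denote the initial fit, the responses and the iterates of this run by $\theta^{0,J}$, $\eta^J$ and $\zeta^{k,J}$. Put
\[
\theta^{k+1,J}=\theta^{0,J}+(H^{(J)})^{-1}\sum_{j\notin J}\eta^J_j(\zeta_j^{k,J})\,x_j .
\]
Call the pair $(k,J)$ \emph{good} if $H^{(J)}\succeq\mathrm{Id}$ and $\|\theta^{k,J}-\theta^*\|\le1/2$. All of this depends only on the samples outside $J$. Let $h(x)=x^\top(H^{(J)})^{-1}x$. Say that a sample $(x,Y)$ is \emph{$u$-close} for $(k,J)$ if
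\begin{equation}\label{eq:close}
Y\le4b,\qquad h(x)\le\tfrac18,\qquad\Big|x^\top\theta^{k,J}-\big(1-\sqrt{1+h(x)}\big)Y_+\Big|\le u .
\end{equation}

\emph{One fresh sample.} Condition on the samples outside $J$, and suppose that $(k,J)$ is good. For a sample in $J$, condition also on its noise and on the component of its input orthogonal to $\beta^*$. Let $\xi$ be the remaining coordinate. The first two conditions of \eqref{eq:close} restrict $\xi$ to an interval. On this interval, $x^\top\theta^{k,J}$ has slope at least $1/2$ in $\xi$. The function $\sqrt{1+h(x)}$ is $1$-Lipschitz in $\xi$, because $H^{(J)}\succeq\mathrm{Id}$. So $(1-\sqrt{1+h(x)})Y_+$ has Lipschitz constant at most $\frac1{16}+4b\le\frac18$ on the interval. By the second item of Assumption~\ref{ass}, the sample is $u$-close with probability at most $K\cdot2u/(3/8)\le6Ku$.

\emph{A union bound.} Let $\mathcal E$ be the event that, for some good pair $(k,J)$ with $k\le q$ and $j:=|J|>\kappa$, at least $j-s$ samples of $J$ are $(2j/\rho)$-close. For $j>\kappa$ we have $n^s\le2^j$ and $j-s\ge j/2$. The samples in $J$ are independent, so for small $w_1$,
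\[
\mathbb P(\mathcal E)\le(q+1)\sum_{j>\kappa}\Big(\frac{en}j\Big)^j2^j\Big(\frac{12Kwj}n\Big)^{j-s}
\le(q+1)\sum_{j>\kappa}\big(4e\sqrt{12Kw}\big)^j\le(q+1)2^{-5\kappa}=O(n^{-2}).
\]

\emph{Induction on $k$.} Assume that the conclusions of Lemma~\ref{lem:C123} hold and that $\mathcal E$ does not occur. Suppose that (C4) fails, and let $k$ be the first index at which it does. Then, for some $u\ge0$, the set
\[
J=\{i\notin A:|\zeta_i^k-\vartheta_i|\le u\}
\]
has size $j>\rho u+\kappa$. Define $z^0=\zeta^0$ and $z^{l+1}=\zeta^0+Gc^l$, where $c_i^l=\eta_i(z_i^l)$ for $i\notin J$ and $c_i^l=0$ for $i\in J$. Since $J\cap A=\emptyset$, deleting $J$ changes neither $H$ nor $\theta^0$. By induction on $l$,
\[
z_i^l=\zeta_i^{l,J}\quad(i\notin J),\qquad z_i^l=x_i^\top\theta^{l,J}\quad(i\in J).
\]
All responses are at most $7b$ in absolute value. By \eqref{eq:basic},
\[
\|\theta^{k,J}-\theta^*\|\le C'\tau+\|H^{-1}\bX^\top\|\cdot7b\sqrt n\le C'(\tau+b)\le\tfrac12 ,
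\]
so $(k,J)$ is good.

For every $l<k$, Lemma~\ref{lem:stable} applies with tolerance $e=0$ and gives
\[
N(z^{l+1}-\zeta^{l+1})\le\tfrac18\big(N(z^l-\zeta^l)+2j/\rho\big).
\]
Hence $N(z^k-\zeta^k)\le j/\rho$. So at least $j-s$ indices $i\in J$ satisfy
\[
|x_i^\top\theta^{k,J}-\vartheta_i|\le u+j/\rho\le2j/\rho .
\]
These samples also have $Y_i\le4b$ and $h(x_i)=h_i\le1/8$, so they are $(2j/\rho)$-close. Thus $\mathcal E$ occurs, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
By Lemmas~\ref{lem:C123} and~\ref{lem:C4}, the triple $(s,b,w)$ is a certificate with $b,w\in\Gamma$, except with probability $O(n^{-2})\le1/n$. We have $s\le1+C_1\tau^2p\log^2n$, and $s\le p$ by \eqref{eq:param}. Corollary~\ref{cor:exact} gives the running time.
\end{proof}

\end{document}
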